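# A Short Proof of the Jarre–Wright Theorem on the Newton Barrier Direction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jarre and Wright proved that, for a linear objective, the first Newton direction after a reduction of the barrier parameter points asymptotically to the next minimizer of the logarithmic barrier function. The result concerns well-centered iterates approaching a solution that satisfies nondegeneracy, strict complementarity, and second-order sufficiency. We prove it by subtracting two linear systems with the same matrix. The argument needs neither the implicit function theorem nor a lower bound on the length of the step. It also assumes less. Two continuous derivatives suffice, the old and new barrier parameters may tend to zero independently, and the barrier gradient at the current point may tend to zero at any rate.

## 1 Introduction

This note concerns the problem

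$$\min\ g^Tx \qquad\text{subject to}\qquad c(x)\ge 0, \tag{1}$$

with $g\in\mathbb R^n$ and $c:\mathbb R^n\to\mathbb R^m$ twice continuously differentiable, and its barrier function

$$P(x;\mu)=g^Tx-\mu\sum_{i=1}^m\ln c_i(x),\qquad \mu>0. \tag{2}$$

Let $x(\mu)$ be local minimizers of $P(\cdot\,;\mu)$ that converge, as $\mu\downarrow0$, to a local solution $x^*$ satisfying the standard conditions of Section 2. A barrier method finds a strictly feasible approximation $x$ to $x(\mu)$ and then replaces $\mu$ by $\mu_+$. The residual for the old parameter and the Newton direction for the new one are

$$r=\nabla_xP(x;\mu),\qquad p=-\nabla_{xx}P(x;\mu_+)^{-1}\nabla_xP(x;\mu_+). \tag{3}$$

M. H. Wright [8] showed that the full step $p$ may be infeasible. Its direction is nevertheless good. Jarre and Wright [6, Theorem 3.2] proved that if $c$ is three times continuously differentiable, $x$ approaches $x^*$ as $\mu\downarrow0$, and

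$$r=o(\mu^{1/2}),\qquad \mu_+\le\rho\mu\quad\text{for a fixed }\rho\in(0,1), \tag{4}$$

then

$$x+\frac{\mu_+}{\mu}\,p-x(\mu_+)=o(\|x-x(\mu_+)\|). \tag{5}$$

(They write $r=\mu w$.) Their proof has two stages. First, they analyze an implicit function to second order and bound the left side of (5) by $O((\mu+\|r\|)^2)$, which is $o(\mu)$ under (4). Second, they examine the active constraints to show that the scaled step has length at least a fixed multiple of $\mu$. The recent primal-dual analysis of Heeman and Forsgren [5] also starts from an implicit function and, like the first stage, bounds the error by a power of the primal-dual residual. A journal version of [6] appeared as [9]. We have not had access to its text, so our comparisons refer to [6].

We replace both stages by one first-order expansion, whose remainder is already small relative to $\|x-x(\mu_+)\|$. To obtain it, we expand the optimality conditions for $x(\mu_+)$ in the primal variables alone. The conditions (4) then give way to $r\to0$ and $\mu,\mu_+\to0$.

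The ingredients have precedents. The two facts proved in Section 2 are classical (see Fiacco and McCormick [3] and the survey [4]). That $(\mu_+/\mu)p$ is the primal part of a primal-dual step is shown in [6], and related steps were studied by Conn, Gould, and Toint [2]. From the analysis of sequential quadratic programming we borrow the ideas of solving for the new multiplier rather than its increment and of estimating the primal error separately (see [7, Chapter 18] and [1]). Our contribution is to observe that these ideas give (5) directly.

- **Example:** For the problem $\min x$ subject to $x\ge0$, we have $x(\mu)=\mu$, $r=1-\mu/x$, and $p=(x/\mu_+)(\mu_+-x)$. Thus

$$x+\frac{\mu_+}{\mu}\,p-x(\mu_+)=\frac{r}{1-r}\,\bigl(x(\mu_+)-x\bigr).$$

  For $x\ne x(\mu_+)$, therefore, (5) holds if and only if $r\to0$. In particular, the hypothesis $r\to0$ cannot be relaxed to boundedness of $r$.

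Limits are taken along sequences, whose index we suppress. We write $a=O(b)$ if eventually $\|a\|\le Mb$ for a constant $M$, and $a=o(b)$ if eventually $\|a\|\le\epsilon b$ with $\epsilon\to0$. Both definitions allow $b=0$. The vector of ones is $e$.

## 2 Assumptions and Two Basic Facts

Write

$$A(x)=[\nabla c_1(x),\dots,\nabla c_m(x)],\qquad W(x,\lambda)=-\sum_{i=1}^m\lambda_i\nabla^2c_i(x),$$

and let $C(x)=\operatorname{diag}(c(x))$ and $\Lambda=\operatorname{diag}(\lambda)$. The matrix $W$ is the Hessian of the Lagrangian of (1). We fix a pair $(x^*,\lambda^*)$ with

$$g=A(x^*)\lambda^*,\qquad c(x^*)\ge0,\qquad\lambda^*\ge0,\qquad C(x^*)\lambda^*=0, \tag{6}$$

and call the index $i$ *active* if $c_i(x^*)=0$. Our assumptions on this pair are those of [6].

- **(A1)** *Nondegeneracy:* the active columns of $A(x^*)$ are linearly independent.
- **(A2)** *Strict complementarity:* $\lambda_i^*>0$ for every active $i$.
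- **(A3)** *Second-order sufficiency:* $u^TW(x^*,\lambda^*)u>0$ for every $u\neq0$ orthogonal to the active columns of $A(x^*)$.

As in [6], the minimizers $x(\mu)$ are taken as given and the analysis is local, so that both $x(\mu)$ and $x$ tend to $x^*$. In [6] this convergence is built into the identification of these points with values of the implicit function through $(x^*,\lambda^*)$.

The first fact concerns the multiplier estimate at a strictly feasible point $x$,

$$\lambda=\mu C(x)^{-1}e,\qquad\text{for which}\qquad r=g-A(x)\lambda. \tag{7}$$

For $x$ in a small fixed neighborhood of $x^*$, we claim that

$$\|\lambda-\lambda^*\|\le M(\|x-x^*\|+\mu+\|r\|) \tag{8}$$

with $M$ constant. Indeed, the inactive components of $\lambda-\lambda^*$ are $\mu/c_i(x)=O(\mu)$. By (6) and (7),

$$A(x)(\lambda-\lambda^*)=\bigl(A(x^*)-A(x)\bigr)\lambda^*-r.$$

By (A1), the matrix of active columns of $A(x)$ has a uniformly bounded left inverse near $x^*$. Applying it to this equation bounds the active components and proves (8).

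The second fact is that the matrix

$$K(x,\lambda)=\begin{bmatrix}W(x,\lambda)&-A(x)\\ \Lambda A(x)^T&C(x)\end{bmatrix} \tag{9}$$

is nonsingular at $(x^*,\lambda^*)$. If $(u,v)$ is a null vector, then $\lambda_i^*\nabla c_i(x^*)^Tu+c_i(x^*)v_i=0$ for all $i$. Hence $v_i=0$ for inactive $i$ and, by (A2), $\nabla c_i(x^*)^Tu=0$ for active $i$. The first block row now gives $u^TW(x^*,\lambda^*)u=u^TA(x^*)v=0$, so $u=0$ by (A3). Then $A(x^*)v=0$, so $v=0$ by (A1).

## 3 Limiting Accuracy of the Newton Direction

Suppose that $\mu,\mu_+\to0$, $x\to x^*$, and $r\to0$. Define $\lambda$ by (7), and set

$$y=x(\mu_+),\qquad h=y-x,\qquad\lambda^+=\mu_+C(y)^{-1}e.$$

Below, $A$, $C$, $W$, and $K$ without arguments are evaluated at $(x,\lambda)$. Since $\nabla_xP(y;\mu_+)=0$, the bound (8), applied at $x$ and at $y$, shows that $\lambda$ and $\lambda^+$ both tend to $\lambda^*$. In particular $K\to K(x^*,\lambda^*)$, so $K^{-1}$ eventually exists and is bounded.

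*The system for the Newton step.* Because the objective is linear, differentiating (2) gives

$$\nabla_{xx}P(x;\mu_+)=\frac{\mu_+}{\mu}\bigl(W+AC^{-1}\Lambda A^T\bigr).$$

The matrix in parentheses is the Schur complement of $C$ in $K$, so it is eventually nonsingular. Thus $p$ is defined, and $d=(\mu_+/\mu)p$ satisfies

$$\bigl(W+AC^{-1}\Lambda A^T\bigr)d=-g+\mu_+AC^{-1}e.$$

With $\nu=C^{-1}(\mu_+e-\Lambda A^Td)$, this becomes

$$K\begin{bmatrix}d\\ \nu\end{bmatrix}=\begin{bmatrix}-g\\ \mu_+e\end{bmatrix}. \tag{10}$$

*The system for the exact step.* We expand $\nabla c_i(y)$ and $c_i(y)$ about $x$ in the equations satisfied by $y$:

$$\begin{aligned}
g&=A(y)\lambda^+=A\lambda^++\sum_{i=1}^m\lambda_i^+\nabla^2c_i(x)h+o(\|h\|),\\
\mu_+&=\lambda_i^+c_i(y)=\lambda_i^+c_i(x)+\lambda_i^+\nabla c_i(x)^Th+o(\|h\|),\qquad i=1,\dots,m.
\end{aligned} \tag{11}$$

The remainders are $o(\|h\|)$ because $c$ is $C^2$, the segment from $x$ to $y$ shrinks to $x^*$, and $\lambda^+$ is bounded. Since $\lambda^+-\lambda\to0$, we may replace $\lambda_i^+$ by $\lambda_i$ in the terms linear in $h$, at the cost of another $o(\|h\|)$. The equations (11) then read

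$$K\begin{bmatrix}h\\ \lambda^+\end{bmatrix}=\begin{bmatrix}-g\\ \mu_+e\end{bmatrix}+o(\|h\|). \tag{12}$$

Subtracting (12) from (10) and multiplying by $K^{-1}$, we obtain

$$\begin{bmatrix}d-h\\ \nu-\lambda^+\end{bmatrix}=o(\|h\|). \tag{13}$$

The first block of (13) is (5). We have proved the following theorem.

**Theorem 3.1** *In problem (1), let $c$ be twice continuously differentiable, and let $(x^*,\lambda^*)$ satisfy (6) and (A1)–(A3). Let $x(\mu)$ be local minimizers of $P(\cdot\,;\mu)$ that tend to $x^*$ as $\mu\downarrow0$. Take any sequence of strictly feasible points $x$ and positive parameters $\mu,\mu_+$ such that*

$$x\to x^*,\qquad \mu\to0,\qquad\mu_+\to0,\qquad\nabla_xP(x;\mu)\to0.$$

*Then the Newton direction $p$ in (3) is eventually well defined, and*

$$x+\frac{\mu_+}{\mu}\,p-x(\mu_+)=o(\|x-x(\mu_+)\|).$$

Since (4) implies $r\to0$ and $\mu_+\to0$, this contains [6, Theorem 3.2].

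Jarre and Wright also give an error rate and show that most of the scaled step is feasible. Neither result is needed for Theorem 3.1, but both follow from the same equations.

**Theorem 3.2** *Under the hypotheses of Theorem 3.1, let $\delta=\mu+\mu_++\|r\|$. Then $h=O(\delta)$, and the following hold.*

*(i) If the Hessians $\nabla^2c_i$ are Lipschitz continuous near $x^*$, then $d-h=O(\delta\|h\|)=O(\delta^2)$.*

*(ii) If $r=o(\mu^{1/2})$ and $\mu_+\le\mu$, then for each fixed $\bar\alpha\in(0,1)$ the segment $\{x+\alpha d:0\le\alpha\le\bar\alpha\}$ is eventually strictly feasible.*

*Proof.* The map $F(x,\lambda)=(g-A(x)\lambda,\ \Lambda c(x))$ vanishes at $(x^*,\lambda^*)$, where its Jacobian is the nonsingular matrix $K(x^*,\lambda^*)$. By the definition of the derivative, there is a constant $M'$ such that

$$\|(x,\lambda)-(x^*,\lambda^*)\|\le M'\|F(x,\lambda)\| \tag{14}$$

near that point. Now $F(x,\lambda)=(r,\mu e)$ and $F(y,\lambda^+)=(0,\mu_+e)$. Hence $h$ and $\lambda^+-\lambda$ are $O(\delta)$.

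In case (i), the remainders in (11) are $O(\|h\|^2)$, and replacing $\lambda^+$ by $\lambda$ costs $O(\delta\|h\|)$. The remainders in (12) and (13) are therefore $O(\delta\|h\|)$.

In case (ii), (13) gives $\nu\to\lambda^*$ and $\|d\|^2=O(\delta^2)=o(\mu)$. The segment shrinks to $x^*$, so the inactive constraints are eventually positive on it. For active $i$ we have $\nu_i/\lambda_i\to1$ by (A2), and (10) yields

$$\lambda_i\nabla c_i(x)^Td=\mu_+-\mu\nu_i/\lambda_i=\mu_+-\mu+o(\mu).$$

By Taylor's theorem,

$$\lambda_ic_i(x+\alpha d)=(1-\alpha)\mu+\alpha\mu_++o(\mu)$$

uniformly for $\alpha\in[0,1]$. The right side is eventually positive on $[0,\bar\alpha]$. ∎

## 4 Discussion

The argument is short because the optimality conditions are affine in the multipliers. The terms $A\lambda^+$ and $C\lambda^+$ enter (12) exactly, and the multiplier error $\lambda^+-\lambda$ appears only when multiplied by $h$. We therefore never have to compare $\|h\|$ with $\mu$ or with the multiplier error.

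Linearity of the objective matters only because it makes $\nabla_{xx}P(x;\mu_+)$ a multiple of $\nabla_{xx}P(x;\mu)$. For a $C^2$ objective $f$, the same proof gives $d-h=o(\|h\|)$ for the step $d=-\nabla_{xx}P(x;\mu)^{-1}\nabla_xP(x;\mu_+)$. One replaces $g$ by $\nabla f$ at the relevant point, adds $\nabla^2f$ to $W$, and also expands $\nabla f(y)$ in (11).

The hypothesis $x\to x^*$ can be replaced by the requirement that $x$ stay in a sufficiently small fixed neighborhood of $x^*$. In that case (8) eventually puts $(x,\lambda)$ in the region where (14) holds, and (14) forces $x\to x^*$. Some localization is necessary, here as in [6]. For $\min x$ subject to $\sin x\ge0$, with $x^*=0$, the points $x=x(\mu)+2\pi$ have $r=0$ and $d\to0$, whereas $h\to-2\pi$.

Jarre and Wright conjectured that a change of norm would allow their condition $w=o(\mu^{-1/2})$ to be weakened slightly. For the conclusion (5), Theorem 3.1 weakens it to $w=o(\mu^{-1})$ in the Euclidean norm. This is consistent with the failure shown in [6, Table 2], since at the noncentered points used there the last component of $r$ tends to $5/7$. The exponent $1/2$ is still needed for feasibility, as the next example shows.

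- **Example:** Consider $\min x_2$ subject to $c(x)=x_2-\tfrac12x_1^2\ge0$. Assumptions (A1)–(A3) hold at $x^*=0$, $\lambda^*=1$, and $x(\mu)=(0,\mu)^T$. At $x=(t,\ \mu+\tfrac12t^2)^T$ we have $\lambda=1$ and $r=(t,0)^T$. Solving (10) gives $\nu=1$ and $d=(-t,\ \mu_+-\mu-t^2)^T$, so

$$d-h=\bigl(0,\,-\tfrac12t^2\bigr)^T,\qquad c(x+\alpha d)=(1-\alpha)\mu+\alpha\mu_+-\tfrac12\alpha^2t^2.$$

  Since $\|h\|\ge|t|$, we have $\|d-h\|\le\tfrac12|t|\,\|h\|$ for all $\mu$ and $\mu_+$. Yet for $t=2\mu^{1/2}$ and $\mu_+\le\mu$, every $\alpha>1/\sqrt2$ gives an infeasible point. Hence $r=o(\mu^{1/2})$ cannot be relaxed to $r=O(\mu^{1/2})$ in Theorem 3.2(ii), although the direction remains asymptotically exact.
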